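# NO VERIFIABLE ERROR BOUND CONDITION CHARACTERIZES THE LINEAR CONVERGENCE OF THE ADMM ON CONVEX SEMIALGEBRAIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng, and Zhang showed that the error bound conditions behind the linear convergence of the alternating direction method of multipliers (ADMM) can be weakened by taking the iterates into account. We show that this weakening cannot end in a condition that is both exact and checkable from the problem data. From any integer polynomial in nine variables, we compute a two-block convex semialgebraic program with 63 variables and coefficient matrices of full column rank. For every penalty parameter and either update order, the following holds. If the polynomial has no zero in the nonnegative integers, the ADMM terminates finitely from every starting point. Otherwise, its error has exact order $1/k$ for a nonempty open set of starting points. Linear convergence from every starting point is therefore undecidable for convex semialgebraic programs. Moreover, every algorithmically verifiable sufficient condition for it misses programs on which the ADMM always terminates. Multiple KKT points are essential: for a convex semialgebraic program with matrices of full column rank and a unique KKT point, we prove that the partial error bound is necessary and sufficient.

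**Key words.** convex programming, alternating direction method of multipliers, partial error bound, linear convergence, finite termination, undecidability

**AMS subject classifications.** 90C25, 65K05, 03D35, 14P10

## 1. Introduction.

This paper asks how far error bound conditions for the alternating direction method of multipliers (ADMM) can be weakened. Consider

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$

with convex functions $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$, closed convex sets $\mathcal X$ and $\mathcal Y$, and $b\in\mathbb R^m$. Given $\beta>0$ and a starting point $(y^0,\lambda^0)\in\mathbb R^{n_2}\times\mathbb R^m$, the ADMM computes

$$\begin{cases}
x^{k+1}=\arg\min_{x\in\mathcal X}\mathcal L_\beta(x,y^k,\lambda^k),\\
y^{k+1}=\arg\min_{y\in\mathcal Y}\mathcal L_\beta(x^{k+1},y,\lambda^k),\\
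\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases}\tag{1.2}$$

where $\mathcal L_\beta=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\frac\beta2\|Ax+By-b\|^2$.

Write $w=(x,y,\lambda)$. The Karush–Kuhn–Tucker (KKT) points form the zero set $S^*$ of

$$\phi(w)=\begin{pmatrix}\partial f(x)-A^T\lambda+\mathcal N_{\mathcal X}(x)\\ \partial g(y)-B^T\lambda+\mathcal N_{\mathcal Y}(y)\\ Ax+By-b\end{pmatrix}.$$

We say that $\{w^k\}$ *converges linearly* if $\limsup_k \operatorname{dist}(w^k,S^*)^{1/k}<1$, and that it *terminates* if $w^k\in S^*$ for all large $k$. The full error bound (FEB) around $w^*\in S^*$ requires a constant $\kappa$ with

$$\operatorname{dist}(w,S^*)\le\kappa\operatorname{dist}(0,\phi(w))\quad\text{for all } w \text{ near } w^*.\tag{1.3}$$

Liu, Yuan, Zeng, and Zhang [11] weakened (1.3) in two stages. Their partial error bound (PEB) imposes it only at points where the second block of $\phi(w)$ contains zero, as it does at every iterate. Their iteration-based error bound concerns one sequence and requires

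$$\operatorname{dist}_H(w^{k+1},S^*)\le\kappa\|w^{k+1}-w^k\|_H\quad\text{for all large }k,\tag{1.4}$$

where $\|w\|_H^2=\beta\|By\|^2+\beta^{-1}\|\lambda\|^2$. With the first two conditions taken at the limit of the sequence, they proved

$$\text{FEB}\ \Longrightarrow\ \text{PEB}\ \Longrightarrow\ (1.4)\ \Longrightarrow\ \text{linear convergence}.\tag{1.5}$$

They noted that (1.4) is not directly checkable, and they proposed the search for verifiable sufficient conditions as future work. Sufficient conditions have since been found for structured models [18] and for conic programs [5, 9]. This raises the question of whether some verifiable condition covers every problem on which the ADMM always converges linearly.

The known converse results point toward a positive answer. An error bound for the fixed-point residual is necessary if the distance to the solution set contracts by one common factor at every point of a region [1, 12, 17]. For semialgebraic data, this uniform property can be decided by Tarski's algorithm [16], and so can the FEB and the PEB. In (1.4) and (1.5), however, the constants may depend on the sequence, and these converses do not apply.

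We show that the answer is negative. In sections 3–5 we turn a polynomial $P$ with integer coefficients into a convex semialgebraic problem (1.1) with the following behavior for every $\beta>0$.

- If $P$ has no zero in the nonnegative integers, then every ADMM sequence terminates.
- If $P$ has such a zero, then $\operatorname{dist}(w^k,S^*)$ has exact order $1/k$ for a nonempty open set of starting points.

By the unsolvability of Hilbert's tenth problem, no algorithm distinguishes the two cases, even in a fixed dimension. No sound and mechanically checkable system of certificates covers the first case either. In section 6 we show that this cannot happen when the KKT point is unique. For semialgebraic data and matrices of full column rank, the PEB is then exactly the condition for linear convergence from every starting point.

The closest undecidability results that we know concern the stability of saturated linear systems [2] and of vector fields written with elementary functions [4]. Those systems need not be nonexpansive. Neumann [13] studies the uncomputability of convergence rates for nonexpansive maps that are presented by programs. Here the data are finitely many polynomial inequalities, every sequence converges, and the solution set is known explicitly and does not depend on $P$.

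We borrow three ideas. Detecting integers by the zeros of a sine goes back to Richardson [14]; since our data are semialgebraic, the iteration has to produce the sine itself. The link between the ADMM and the proximal point algorithm is classical [6, 15]. So is the finite termination of the latter under sharp growth [7, 15].

Section 2 collects the tools, and section 7 lists some open questions.

## 2. Preliminaries.

Below, $c$ and $C$ denote positive constants that may change from line to line. We write $\alpha\asymp\alpha'$ if $c\alpha'\le\alpha\le C\alpha'$, and we put $\alpha_+=\max\{\alpha,0\}$ and $\mathbb N=\{0,1,2,\dots\}$.

**2.1. Assumptions.** We work with the following class of problems.

DEFINITION 2.1. *An* instance *is a problem* (1.1) *such that*

1. *$A$, $B$, and $b$ are rational, $A$ and $B$ have full column rank, and $S^*\ne\emptyset$;*
2. *the sets $\mathcal X,\mathcal Y$ and the graphs of $f,g$ are given by Boolean combinations of polynomial inequalities with integer coefficients.*

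*A set of instances is* verifiable *if it is recursively enumerable, that is, if some algorithm halts on exactly those instances that belong to it.*

Every decidable condition is verifiable. So is the existence of a finite certificate that a machine can check, with no bound on its size.

On every instance, the ADMM converges to a KKT point and (1.5) holds [11, Theorems 2.3 and 3.6, Lemma 5.3]. The rate in [11, Theorem 3.6] is stated for $(y^k,\lambda^k)$. It passes to $w^k$ because $x^{k+1}$ is a Lipschitz function of $(y^k,\lambda^k)$.

**2.2. Facts from logic and real algebraic geometry.** We use the following results.

- **(F1)** First-order formulas over the ordered field $\mathbb R$ admit effective quantifier elimination. In particular, first-order sentences are decidable [16].
- **(F2)** A closed semialgebraic set defined over $\mathbb Q$ can be written as $\bigcup_i\bigcap_j\{P_{ij}\le0\}$ with finitely many polynomials having real algebraic coefficients [3, Theorem 2.7.2]. Such a representation can be found by enumeration and (F1).
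- **(F3)** A bounded semialgebraic function on $(0,1)$ has a limit at $0$ [3, section 2.5].
- **(F4)** No algorithm decides whether a polynomial in $\mathbb Z[\nu_1,\dots,\nu_9]$ has a zero in $\mathbb N^9$. This is Matiyasevich's nine unknowns theorem; see [8].

**2.3. Saddle point problems in the form (1.1).** Let $\mathcal K\subset\mathbb R^N$ be nonempty, compact, and convex. Let $L(U,U')$ be convex in $U$, concave in $U'$, and Lipschitz on $\mathcal K\times\mathcal K$ with constant $\Lambda>0$. Define

$$g_0(U,p)=\max_{U'\in\mathcal K}\{L(U,U')+\langle p,U'\rangle\},\qquad g(U,p)=\min_{V\in\mathcal K}\{g_0(V,p)+\Lambda\|U-V\|\}.$$

Then $g$ is finite and convex on $\mathbb R^{2N}$, and it equals $g_0$ on $\mathcal Y:=\mathcal K\times\mathbb R^N$. Consider

$$\min_{x\in\mathbb R^N,\ y=(U,p)\in\mathcal Y}\ g(y)\quad\text{s.t.}\quad U-x=0,\quad p=0.\tag{2.1}$$

This is (1.1) with $f=0$, $A=-(I,0)^T$, $B=I$, and $b=0$. We write its multiplier as $\lambda=(\mu,U')$.

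For $Z=(U,U')\in\mathbb R^{2N}$, let $JZ$ be the unique saddle point on $\mathcal K\times\mathcal K$ of

$$(V,V')\mapsto L(V,V')+\frac\beta2\|V-U\|^2-\frac1{2\beta}\|V'-U'\|^2.\tag{2.2}$$

The map $J$ is firmly nonexpansive in the norm $(\beta\|U\|^2+\beta^{-1}\|U'\|^2)^{1/2}$. Its fixed points form the set $\mathcal Z^*$ of saddle points of $L$, and each orbit converges to one of them [15].

LEMMA 2.2. *For problem* (2.1),

$$S^*=\{(U,(U,0),(0,U')):(U,U')\in\mathcal Z^*\}.$$

*Write $y^k=(U_k,p_k)$, $\lambda^k=(\mu_k,U'_k)$, and $Z_k=(U_k,U_k')$ for the iterates of* (1.2). *Then $Z_{k+1}=JZ_k$ for $k\ge0$, and*

$$\operatorname{dist}(Z_k,\mathcal Z^*)\le\operatorname{dist}(w^k,S^*)\le C\operatorname{dist}(Z_{k-2},\mathcal Z^*)\qquad(k\ge2).\tag{2.3}$$

*Proof.* The first step of (1.2) gives $x^{k+1}=U_k-\mu_k/\beta$. The second step therefore minimizes, over $(U,p)\in\mathcal Y$, the maximum over $U'\in\mathcal K$ of

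$$L(U,U')+\langle p,U'-U_k'\rangle+\tfrac\beta2\|p\|^2+\tfrac\beta2\|U-U_k\|^2.$$

This function has a saddle point by the minimax theorem. Stationarity in $p$ shows that its $U'$-component is $U_k'-\beta p_{k+1}=U'_{k+1}$. The remaining optimality conditions are those of (2.2), so $Z_{k+1}=JZ_k$. Also,

$$\mu_{k+1}=\beta(U_k-U_{k+1}),\qquad p_{k+1}=(U_k'-U_{k+1}')/\beta.$$

The KKT points are the fixed points of (1.2), which gives the formula for $S^*$ and the first inequality in (2.3). Finally, let $\bar Z\in\mathcal Z^*$ correspond to $\bar w\in S^*$. Then $w^k-\bar w$ is a linear function of the vectors $Z_i-\bar Z$ with $k-2\le i\le k$. The second inequality follows from the nonexpansiveness of $J$. ∎

## 3. A family of problems indexed by polynomials.

Fix $n\ge1$ and $P\in\mathbb Z[\nu_1,\dots,\nu_n]$. Let $N=2n+3$ and write

$$U=(d,u,a),\qquad d\in\mathbb R,\quad u=(u_0,\dots,u_n),\quad a=(a_0,\dots,a_n).$$

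Likewise, $U'=(d',u',a')$. A prime on a function of $U$ means that it is evaluated at $U'$; it never denotes a derivative. Put

$$\mathcal K=\{U:\|U\|\le2,\ d\ge0\},\qquad \Pi=\{Z:d=d'=0\}.$$

The construction works as follows. The function $L$ grows sharply near solutions with $d,d'>0$, but only cubically along $\Pi$. On $\Pi$, the pairs $(a_j,a_j')$ oscillate with frequencies stored in $u$. A sequence is pushed off $\Pi$ for good unless its phases keep passing a test, and they can do so forever only if the frequencies encode a zero of $P$.

**3.1. The solution set.** For sign vectors $l\in\{\pm1\}^{n+1}$, let

$$s=\|U\|-1,\qquad \tau_l=s+2l_0a_0+3\sum_{j=1}^n l_ja_j,\qquad E=\max_l(\tau_l)_+,$$

and let

$$F=\{U\in\mathcal K:E=0\}=\Big\{U:\ d\ge0,\ \|U\|+2|a_0|+3\sum_{j=1}^n|a_j|\le1\Big\}.$$

With a parameter $\varepsilon\in(0,1]$ to be chosen, put $\hat\tau_l=\tau_l+\varepsilon d^2$. Writing $\operatorname{avg}$ for the average over $l$, define

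$$\Phi=\tfrac13\operatorname{avg}\,(\tau_l)_+^3,\qquad \Psi=\tfrac13\operatorname{avg}\,\big(\hat\tau_l^3-\varepsilon^3d^6\big)_+.\tag{3.1}$$

The expression $\hat\tau_l^3-\varepsilon^3d^6$ has the sign of $\tau_l$. Hence $\Phi$ and $\Psi$ both have zero set $F$ in $\mathcal K$, and they agree when $d=0$.

Where $\tau_l\ge0$, the norm $\|U\|$ is bounded away from zero. Thus $\tau_l$ is smooth there, and $\Phi$ is $C^2$. At such points, homogeneity gives

$$\langle\nabla\hat\tau_l,U\rangle=1+\tau_l+2\varepsilon d^2\ge1.\tag{3.2}$$

If all $\tau_l$ are positive, then

$$\Phi=\frac{s^3}3+\frac s2\sum_{j=0}^ne_ja_j^2,\qquad\text{where } e_0=8,\quad e_1=\dots=e_n=18.\tag{3.3}$$

**3.2. The test.** For $s,s'>0$, put

$$t=\frac{ss'}{s+s'},\qquad \zeta=(a,a'),\qquad r_j=(a_j^2+a_j'^2)^{1/2}.$$

Let $\mathcal R$ be the set of $Z\in\Pi$ with

$$s,s'>0,\qquad u_0\ge t,\qquad t^{e_j+1}\le r_j\le t^{e_j-1}\quad(0\le j\le n).\tag{3.4}$$

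On $\mathcal R$, define the continuous semialgebraic functions

$$\hat\beta=\sqrt{s/s'},\qquad \omega_j=\frac{u_j}{u_0},\qquad \nu_j=\frac{\hat\beta\,\omega_j}{1+\hat\beta},\qquad \sigma_j=\frac{|a_j'|}{(\hat\beta^2a_j^2+a_j'^2)^{1/2}},$$

and write $\nu=(\nu_1,\dots,\nu_n)$. Along a nonterminating sequence, $\hat\beta$ will converge to $\beta$. This allows one instance to serve for all penalty parameters.

Choose an integer $M\ge4$ so large that $\eta(\nu)=M^{-1}(1+\|\nu\|^2)^{-M}$ satisfies

$$\|\tilde\nu-\nu\|_\infty\le\eta(\nu)\ \Longrightarrow\ |P(\tilde\nu)-P(\nu)|\le\tfrac14\qquad(\nu,\tilde\nu\in\mathbb R^n).\tag{3.5}$$

Such an $M$ exists by the mean value theorem. Let $\Sigma$ be the set of $Z\in\mathcal R$ with

$$|P(\nu)|\le\tfrac12,\qquad \nu_j\ge-\tfrac12,\qquad \sigma_j\le\eta(\nu)+2|\omega_j|\sigma_0\quad(1\le j\le n).\tag{3.6}$$

Apply (F2) to the closure of $\Sigma$ in $\Pi$, and set $R=\prod_i\sum_j(P_{ij})_+^3$. This is a nonnegative $C^2$ function on $\Pi$ with zero set $\operatorname{cl}\Sigma$. We extend it to $\mathbb R^{2N}$ so that it does not depend on $d$ or $d'$. Then

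$$Z\in\Pi,\quad R=0,\quad\Phi\Phi'>0\quad\Longrightarrow\quad Z\in\Sigma.\tag{3.7}$$

Indeed, a point of $\operatorname{cl}\Sigma$ with $ss'=0$ has $\zeta=0$ by (3.4), and hence $\Phi\Phi'=0$. At any other point of $\operatorname{cl}\Sigma$, the inequalities (3.4) and (3.6) hold by continuity.

**3.3. The saddle function.** Define

$$Q(u,\zeta)=u_0a_0a_0'+q(\zeta)\sum_{j=1}^nu_ja_ja_j',\qquad q(\zeta)=\frac{a_0'|a_0'|}{\|\zeta\|^2},$$

with $Q(u,0)=0$. This function is linear in $u$ and positively homogeneous of degree two in $\zeta$. Its gradient is locally Lipschitz.

Fix a piecewise polynomial $C^2$ function $\chi$ with rational data that equals $1$ near $0$ and vanishes on $[1/(36(n+1)),\infty)$. Put

$$\Gamma=t\,\chi(\|\zeta\|^2/t^2)\,Q(u,\zeta)\quad\text{if }s,s'>0,\qquad\Gamma=0\quad\text{otherwise}.$$

This term drives the oscillations. The push away from $\Pi$ comes from

$$\psi_1=(\Phi^2-\Phi')_+^3+\Phi\Phi'R,\qquad \psi_2=(\Phi'^2-\Phi)_+^3+\Phi\Phi'R.$$

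Finally, let

$$L_0=\tfrac12(\Phi-\Phi')+\varepsilon(\Gamma-d\psi_1+d'\psi_2),\qquad L=L_0+\tfrac12(\Psi-\Psi').\tag{3.8}$$

The following lemma is proved in Appendix A.

LEMMA 3.1. *The function $\Gamma$ is $C^1$. On $\mathcal K\times\mathcal K$, its partial derivatives with respect to $(s,s',u,\zeta)$ are $O(t^2)$ where $s,s'>0$, and they vanish elsewhere. For all sufficiently small $\varepsilon>0$, the function $\Psi$ is convex on $\mathcal K$ and $L_0$ is convex–concave on $\mathcal K\times\mathcal K$.*

We fix a rational $\varepsilon$ with these two convexity properties and an integer Lipschitz constant $\Lambda$ of $L$. The requirements on $M$, $\varepsilon$, and $\Lambda$ are first-order sentences, so suitable values can be found by search. Quantifier elimination then yields a description of $g$. Thus problem (2.1) is computable from $P$, and we denote it by $\mathcal I(P)$. It does not involve $\beta$.

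LEMMA 3.2. *For all $U,U'\in\mathcal K$,*

$$\arg\min_{\mathcal K}L(\cdot,U')=F=\arg\max_{\mathcal K}L(U,\cdot).$$

*Hence $\mathcal Z^*=F\times F$, and $\mathcal I(P)$ is an instance. Moreover, $\langle\nabla_UL_0,U\rangle\ge0\ge\langle\nabla_{U'}L_0,U'\rangle$.*

*Proof.* If $U\in F$, then $\Phi$, $\nabla\Phi$, $\psi_1$, and $\nabla\Gamma$ vanish, so $\nabla_UL_0=0$. Every point of $F$ therefore minimizes the convex function $L_0(\cdot,U')$. Adding $\Psi/2$ leaves exactly these minimizers. Since $0\in F$, convexity also gives $\langle\nabla_UL_0,U\rangle\ge0$. The argument for $U'$ is the same. ∎

## 4. Iterative sequences that do not terminate.

In this section $\beta>0$ is fixed, and constants may depend on $P$ and $\beta$. The restriction of $L$ to $\Pi$ is the $C^1$ function

$$L_\Pi=\Phi-\Phi'+\varepsilon\Gamma.$$

Let $J_0:\Pi\to\Pi$ be defined by (2.2), with $\mathcal K$ replaced by $\mathcal K\cap\{d=0\}$.

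**4.1. Termination outside the test set.** We first locate the orbits that never reach a solution.

LEMMA 4.1. *Let $Z_{k+1}=JZ_k$ be an orbit that never enters $F\times F$. Then $Z_k\in\Sigma$ and $Z_{k+1}=J_0Z_k$ for all large $k$.*

*Proof.* If $U_k\in F$, then $U_{k+1}=U_k$ by Lemma 3.2 and (2.2). The same holds for $U'_k$. Hence one of the two components never enters $F$. Suppose that it is $U_k$. The estimates below are unchanged when the components are exchanged and $(\beta,\Gamma)$ is replaced by $(\beta^{-1},-\Gamma)$.

The orbit converges to a point of $F\times F$, so $\|U_k\|<2$ for large $k$. For such $k$, the optimality condition for (2.2) reads

$$\beta(U_{k-1}-U_k)=\nabla_UL_0+\tfrac12\operatorname{avg}\,\alpha_l\big(\hat\tau_l^2\nabla\hat\tau_l-2\varepsilon^3d^5\nabla d\big)-\alpha\nabla d.\tag{4.1}$$

The right side is evaluated at $Z_k$. Here $\alpha\ge0$ and $\alpha d_k=0$, while $\alpha_l\in[0,1]$ equals $1$ if $\tau_l>0$ and $0$ if $\tau_l<0$. Put $G_k=\operatorname{avg}\,\alpha_l\hat\tau_l^2$. Since $U_k\notin F$,

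$$G_k\ge c\,\big(E(U_k)^2+d_k^4\big).\tag{4.2}$$

Take the inner product of (4.1) with $U_k$. By Lemma 3.2, by (3.2), and because $\hat\tau_l\ge\varepsilon d^2$ whenever $\alpha_l>0$, we obtain

$$\beta\langle U_{k-1}-U_k,U_k\rangle\ge G_k/2.$$

Thus $\|U_{k-1}\|^2\ge\|U_k\|^2+G_k/\beta$. It follows that $\sum_kG_k<\infty$, and then $d_k\to0$ by (4.2).

Next consider the $d$-component of (4.1). We have $\partial_d\tau_l=\partial_ds=d/\|U\|$, so $\partial_d\Phi=O(E^2d)$. The functions $\psi_1$ and $\psi_2$ depend on $d$ only through $\Phi$, so their $d$-derivatives obey the same bound. The function $\Gamma$ depends on $d$ only through $s$. Since $t\le s\le E$, Lemma 3.1 gives $\partial_d\Gamma=O(E^2d)$ as well. The averaged term contributes at most $CG_kd_k$. Consequently,

$$d_{k-1}+\frac\varepsilon\beta\,\psi_1(Z_k)\le(1+CG_k)\,d_k.\tag{4.3}$$

The product $\prod_k(1+CG_k)$ converges, and $d_k\to0$. Hence (4.3) forces $d_k=0$ and $\psi_1(Z_k)=0$ for all large $k$.

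Since $\Phi(U_k)>0$, the equation $\psi_1(Z_k)=0$ gives $\Phi(U_k')\ge\Phi(U_k)^2>0$ and $R(Z_k)=0$. Thus $U_k'$ never enters $F$ either, and the same argument gives $d_k'=0$ for large $k$. Now (3.7) yields $Z_k\in\Sigma$. Finally, a saddle point of (2.2) that lies in $\Pi$ is also a saddle point of its restriction to $\Pi$, so $Z_{k+1}=J_0Z_k$. ∎

**4.2. One iteration on $\Pi$.** Introduce scaled radial variables and polar coordinates by

$$h=s/\beta,\qquad h'=\beta s',\qquad \xi_j=\beta a_j+\mathrm i a_j'=\rho_j\exp(\mathrm i\theta_j).$$

Also put $\gamma=\varepsilon/(\beta+\beta^{-1})$ and

$$\bar q(\theta)=\frac{\sin\theta\,|\sin\theta|}{\beta^{-2}\cos^2\theta+\sin^2\theta},\qquad \Theta(\theta)=\int_0^\theta\bar q.$$

The function $\bar q$ is Lipschitz, odd, and $2\pi$-periodic, and $|\bar q|\le1$. Hence $\Theta$ is $2\pi$-periodic and $1$-Lipschitz. The substitution $v=\cot\theta$ gives

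$$\Theta(0)=0,\qquad\Theta(\pi)=\int_{-\infty}^{\infty}\frac{dv}{(1+v^2/\beta^2)(1+v^2)}=\frac{\pi\beta}{1+\beta}.\tag{4.4}$$

In the next lemma, a superscript $+$ denotes evaluation at $Z^+$.

LEMMA 4.2. *Let $Z\in\Pi$ and $Z^+=J_0Z$.*

(1) *If $s^+$ and $s'^+$ are positive and small, and $\|\zeta^+\|=O((t^+)^2)$, then*

$$1/h^+=1/h+1+O(h^+),\qquad 1/h'^+=1/h'+1+O(h'^+).\tag{4.5}$$

(2) *Suppose that $Z\in\mathcal R$ and that, for a large integer $k$,*

$$|1/h-k|<\sqrt k,\qquad|1/h'-k|<\sqrt k.\tag{4.6}$$

*Then* (4.5) *holds with errors $O(1/k)$, and, with suitable branches of the arguments,*

$$\begin{aligned}
u^+&=(1+O(k^{-2}))\,u+O(k^{-5}),\\
\log\rho_j^+&=\log\rho_j-e_j/k+O(k^{-3/2})&&(0\le j\le n),\\
\theta_0^+&=\theta_0+\gamma u_0/k+O(k^{-3/2}),\\
\theta_j^+&=\theta_j+\gamma u_j\bar q(\theta_0)/k+O(k^{-3/2})&&(1\le j\le n).
\end{aligned}\tag{4.7}$$

*Proof.* Put $\mathcal G=(\beta^{-1}\nabla_UL_\Pi,\,-\beta\nabla_{U'}L_\Pi)$. When the ball constraints are inactive at $Z^+$, the equation $Z^+=J_0Z$ is equivalent to

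$$Z=Z^++\mathcal G(Z^+).\tag{4.8}$$

Near a point where $s,s'>0$ are small and $\|\zeta\|=O(t^2)$, the cutoff $\chi$ equals $1$ and (3.3) applies to both components. There,

$$L_\Pi=\frac{s^3-s'^3}3+\frac12\sum_{j=0}^ne_j\big(sa_j^2-s'a_j'^2\big)+\varepsilon tQ.\tag{4.9}$$

In particular,

$$\nabla_UL_\Pi=s^2\frac{U}{\|U\|}+O(s^3),\qquad-\nabla_{U'}L_\Pi=s'^2\frac{U'}{\|U'\|}+O(s'^3).$$

Taking norms in the two components of (4.8) gives $h=h^++(h^+)^2+O((h^+)^3)$, and the same relation for $h'$. This proves (1).

For (2), formula (4.9) applies at $Z$, so $\mathcal G(Z)=O(k^{-2})$. Since $Z=J_0(Z+\mathcal G(Z))$, nonexpansiveness gives $Z^+-Z=O(k^{-2})$. Hence $\|\zeta^+\|=O(k^{-2})$, and

$$h^+,\ h'^+=1/k+O(k^{-3/2}),\qquad\varepsilon t^+=\gamma/k+O(k^{-3/2}).\tag{4.10}$$

Thus part (1) applies, and (4.9) is valid near $Z^+$. The $u$-component of (4.8) is

$$u=(1+O(k^{-2}))u^++O(t^+\|\zeta^+\|^2),$$

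which is the first line of (4.7). The components $a_j$ and $a_j'$ are

$$\begin{aligned}
\beta a_j&=\big(1+e_jh^++O(k^{-2})\big)\beta a_j^++\varepsilon t^+(\partial_{a_j}Q)^+,\\
a_j'&=\big(1+e_jh'^++O(k^{-2})\big)a_j'^+-\beta\varepsilon t^+(\partial_{a_j'}Q)^+.
\end{aligned}\tag{4.11}$$

For every $\zeta$, these partial derivatives of $Q$ are $O(r_j)$ if $j\ge1$, and $O(\|\zeta\|)$ if $j=0$. So (4.11) gives $r_j^+\asymp r_j$ for $j\ge1$, and $\|\zeta^+-\zeta\|=O(\|\zeta\|/k)$. By (3.4), $r_j\le t^8r_0$ for $j\ge1$. Therefore

$$r_j^+/r_0^+=O(1/k)\quad(j\ge1),\qquad q(\zeta^+)=\bar q(\theta_0)+O(1/k).$$

In each partial derivative in (4.11), the term that comes from differentiating $q$ is consequently $O(r_j^+/k^2)$. Combining the two lines of (4.11) and using (4.10), we get

$$\xi_j=\xi_j^+\Big(1+\frac{e_j-\mathrm i\Omega_j}{k}+O(k^{-3/2})\Big),$$

where $\Omega_0=\gamma u_0$ and $\Omega_j=\gamma u_j\bar q(\theta_0)$ for $j\ge1$. Taking logarithms proves the rest of (4.7). ∎

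The lemma yields a vector of almost conserved quantities,

$$I_k(Z)=\Big(u,\ \big(\log(k^{e_j}\rho_j)\big)_{j=0}^n,\ \big(\theta_j-\omega_j\Theta(\theta_0)\big)_{j=1}^n\Big),$$

whose last $n$ entries are taken modulo $2\pi$. Suppose that the hypotheses of Lemma 4.2(2) hold and that $u_0$ is bounded away from zero. Then $\omega_j^+=\omega_j+O(k^{-2})$, and a Taylor expansion of $\Theta$ gives

$$I_{k+1}(J_0Z)=I_k(Z)+O(k^{-3/2}).\tag{4.12}$$

Condition (4.6) also implies

$$\hat\beta=\beta+O(k^{-1/2}),\qquad\sigma_j=|\sin\theta_j|+O(k^{-1/2}).\tag{4.13}$$

**4.3. Nonterminating sequences and zeros of $P$.** We now prove the two directions of the reduction.

PROPOSITION 4.3. *If some orbit of $J$ never enters $F\times F$, then $P$ has a zero in $\mathbb N^n$.*

*Proof.* By Lemma 4.1, a tail of the orbit is an orbit of $J_0$ in $\Sigma$. Its limit lies in $F\times F$, so $s$ and $s'$ tend to zero. Relation (4.5) first gives $1/h\sim k$ at $Z_k$, and then $1/h=k+O(\log k)$. The same holds for $h'$. Hence (4.6) and (4.7) apply at $Z_k$ for all large $k$.

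By (3.4), $u_0\ge t\ge c/k$. The first line of (4.7) therefore gives $u_0^+=(1+O(k^{-2}))u_0$, so $u_0$ has a positive limit. Thus $\omega_j$ has a limit $\bar\omega_j$, and

$$\nu_j\to\bar\nu_j:=\frac{\beta\bar\omega_j}{1+\beta}.$$

The errors in (4.12) are summable, so there are constants $\bar\theta_j$ with

$$\theta_j=\bar\theta_j+\bar\omega_j\Theta(\theta_0)+o(1)\pmod{2\pi}.$$

By (4.7), $\theta_0$ tends to infinity with increments that tend to zero. Modulo $2\pi$, it therefore tends to $0$ along one subsequence and to $\pi$ along another. Pass to the limit in (3.6) along both subsequences, using (4.4) and (4.13). This gives

$$|\sin\bar\theta_j|\le\eta(\bar\nu),\qquad|\sin(\bar\theta_j+\pi\bar\nu_j)|\le\eta(\bar\nu).$$

Hence

$$2\operatorname{dist}(\bar\nu_j,\mathbb Z)\le|\sin\pi\bar\nu_j|\le2\eta(\bar\nu).$$

Let $\nu^*$ be the integer vector nearest to $\bar\nu$. It lies in $\mathbb N^n$, because $\bar\nu_j\ge-1/2$ and $\eta\le1/4$. By (3.5) and (3.6), the integer $P(\nu^*)$ has absolute value at most $3/4$, so it is zero. ∎

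For $\mathcal O\subset\Pi$, let $\mathcal O^-$ be the set of points of $\mathbb R^{2N}$ with $d,d'\le0$ whose orthogonal projection onto $\Pi$ lies in $\mathcal O$.

PROPOSITION 4.4. *If $P$ has a zero in $\mathbb N^n$, then there is a nonempty set $\mathcal O$, open in $\Pi$, such that $J\mathcal O^-\subset\mathcal O$. Every orbit of $J$ starting in $\mathcal O^-$ satisfies $\operatorname{dist}(Z_k,F\times F)\asymp1/k$, with constants depending on the orbit.*

*Proof.* Let $\nu^*$ be such a zero. Put $\bar\omega_j=(1+\beta)\nu_j^*/\beta$, and let $\bar u$ be the unit vector in the direction $(1,\bar\omega_1,\dots,\bar\omega_n)$. Fix a small $\delta\in(0,\bar u_0/2)$. Let $\mathcal O_k$ be the set of $Z\in\Pi$ with $s,s',u_0,\rho_0,\dots,\rho_n>0$ that satisfy (4.6) and

$$\operatorname{dist}\big(I_k(Z),(\bar u,0,0)\big)<\delta-k^{-1/4}.$$

This set is open in $\Pi$. It is nonempty for large $k$: take $a_j=k^{-e_j}/\beta$ and $a'=0$, and let $u$ and $u'$ be the positive multiples of $\bar u$ for which $h=h'=1/k$.

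On $\mathcal O_k$ we have $t\asymp1/k$, $r_j\asymp k^{-e_j}$, and $u_0\ge\bar u_0/2$. Hence $\mathcal O_k\subset\mathcal R$ for large $k$, and (4.5) and (4.12) apply. From $k$ to $k+1$, the two tolerances $\sqrt k$ and $\delta-k^{-1/4}$ grow by amounts of order $k^{-1/2}$ and $k^{-5/4}$. These exceed the respective errors $O(1/k)$ and $O(k^{-3/2})$. Thus

$$J_0\mathcal O_k\subset\mathcal O_{k+1}\qquad\text{for large }k.$$

We next check (3.6) on $\mathcal O_k$. By (4.13), $\nu=\nu^*+O(\delta+k^{-1/2})$. Let $\theta_*$ be a multiple of $\pi$ nearest to $\theta_0$. Then

$$|\Theta(\theta_0)-\Theta(\theta_*)|\le|\theta_0-\theta_*|\le2|\sin\theta_0|.$$

By (4.4), $\bar\omega_j\Theta(\theta_*)$ is $0$ or $\pi\nu_j^*$, so it is a multiple of $\pi$. Since $\theta_j=\omega_j\Theta(\theta_0)+O(\delta)$ modulo $2\pi$, we obtain

$$|\sin\theta_j|\le2|\omega_j||\sin\theta_0|+O(\delta).$$

The constants here do not depend on $\delta$, and $\eta(\nu^*)>0$. By (4.13), we therefore have $\mathcal O_k\subset\Sigma$ once $\delta$ is small and $k$ is large. Moreover, $\Phi\asymp\Phi'\asymp k^{-3}$ on $\mathcal O_k$, so $\psi_1=\psi_2=0$ there.

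Let $\mathcal O=\bigcup_{k\ge k_0}\mathcal O_k$ with $k_0$ large. At points of $\mathcal O$, the function $L$ is differentiable, with

$$\partial_dL=-\varepsilon\psi_1=0,\qquad\partial_{d'}L=\varepsilon\psi_2=0.$$

Let $Z\in\mathcal O^-$ have projection $\tilde Z$. Then $J_0\tilde Z$ lies in $\mathcal O$ and satisfies the optimality conditions for (2.2), because the normal cone of $\mathcal K$ absorbs the nonpositive coordinates $d$ and $d'$ of $Z$. Thus $JZ=J_0\tilde Z\in\mathcal O$.

An orbit starting in $\mathcal O^-$ therefore runs through consecutive sets $\mathcal O_k$. On $\mathcal O_k$,

$$s\le\operatorname{dist}(U,F)\le2E,$$

since $F$ lies in the unit ball and $U/(1+E)\in F$. Both bounds have order $1/k$, and the same holds for $U'$. ∎

## 5. Undecidability of the linear convergence of ADMM (1.2).

**5.1. Main result.** Combining the preceding propositions gives the following theorem.

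THEOREM 5.1. *An algorithm transforms each $P\in\mathbb Z[\nu_1,\dots,\nu_n]$ into an instance $\mathcal I(P)$ with $n_1=2n+3$ and $n_2=m=4n+6$. For fixed $n$, only $g$ depends on $P$, and $S^*$ is a fixed compact set. For every $\beta>0$, the following assertions hold.*

(1) *If $P$ has no zero in $\mathbb N^n$, then the ADMM* (1.2) *terminates from every starting point.*

(2) *If $P$ has a zero in $\mathbb N^n$, then there is a nonempty open set of starting points, depending on $\beta$, from which*

$$0<\liminf_{k\to\infty}k\operatorname{dist}(w^k,S^*)\le\limsup_{k\to\infty}k\operatorname{dist}(w^k,S^*)<\infty.$$

*Proof.* The instance was computed in section 3, and Lemmas 2.2 and 3.2 identify $S^*$. Assertion (1) follows from Proposition 4.3 and (2.3). Assertion (2) follows from Proposition 4.4 and (2.3), because $\mathcal O^-$ has nonempty interior in $\mathbb R^{2N}$. ∎

COROLLARY 5.2. *Consider instances with $(n_1,n_2,m)=(21,42,42)$. Let $\mathfrak C$ be a verifiable set of them. Suppose that for each member of $\mathfrak C$ there are some $\beta>0$ and a dense set of starting points from which $\operatorname{dist}(w^k,S^*)=o(1/k)$. Then $\mathfrak C$ omits an instance on which the ADMM terminates for every $\beta>0$ and every starting point.*

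*In particular, none of the following properties of an instance is verifiable, and so none is decidable:*

1. *every ADMM sequence satisfies the iteration-based error bound* (1.4);
2. *the ADMM converges linearly from every starting point;*
3. *the ADMM converges linearly from almost every starting point;*
4. *the ADMM terminates from every starting point.*

*This holds whether the property is required for one prescribed $\beta$, for some $\beta$, or for all $\beta$.*

*Proof.* Take $n=9$. If $\mathfrak C$ omitted no such instance, then by Theorem 5.1, $\mathcal I(P)$ would belong to $\mathfrak C$ exactly when $P$ has no zero in $\mathbb N^9$. Running the verification alongside a search for a zero would then contradict (F4).

Each listed property holds when all sequences terminate for all $\beta$. By (1.5), each implies linear convergence from a dense set of starting points for some $\beta$. The first assertion therefore applies to it. ∎

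**5.2. More discussions.** The order of the two primal updates can affect whether the PEB holds [11, section 6]. It does not affect Theorem 5.1.

PROPOSITION 5.3. *Theorem* 5.1 *also holds when $y$ is updated before $x$, with starting points $(x^0,\lambda^0)$.*

*Proof.* The computation in Lemma 2.2 now gives

$$(U_{k+1},U'_{k+1})=J(x^k+\mu_k/\beta,\,U_k'),\qquad x^{k+1}=U_{k+1}-\mu_k/\beta,\qquad\mu_{k+1}=0,$$

with the same formula for $p_{k+1}$. Thus $(x^k,U_k')_{k\ge1}$ is an orbit of $J$, and $x^k=U_k$ for $k\ge2$. This proves assertion (1).

For assertion (2), choose $(x^0+\mu_0/\beta,U_0')$ in the interior of $\mathcal O^-$, and choose $\mu_0$ small with positive $d$-coordinate. Then $(U_1,U_1')\in\mathcal O$ and $(x^1,U_1')\in\mathcal O^-$. These conditions persist under small changes of the starting point, and Proposition 4.4 applies. ∎

*Remark* 5.4. The open set in the proof of Theorem 5.1(2) has $y^0\notin\mathcal Y$. This is inessential, because the theorem remains true with $\mathcal Y$ replaced by $\mathbb R^{2N}$. Indeed, the conjugate of $g$ equals the conjugate of its restriction to $\mathcal Y$ plus the indicator of $\{\|\mu\|\le\Lambda\}$. The graphs of $\partial g$ and $\partial g+\mathcal N_{\mathcal Y}$ therefore agree where $\|\mu\|<\Lambda$. So the two problems have the same KKT points, and they produce the same step whenever $\|\mu_{k+1}\|<\Lambda$. This inequality holds eventually for every sequence, since $\mu_k\to0$. It holds from the first step for the slow sequences that start close to $F\times F$.

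## 6. Necessity of the partial error bound for a unique KKT point.

We now show that (1.5) can be reversed when $S^*$ is a single point and all starting points are considered. The proof uses the directions in which the first-order part of the iteration stalls. Kang and Yang [10] study these directions for semidefinite programs.

THEOREM 6.1. *For an instance with $S^*=\{w^*\}$, the following are equivalent:*

1. *the FEB holds around $w^*$;*
2. *the PEB holds around $w^*$;*
3. *for every $\beta>0$, every ADMM sequence satisfies* (1.4) *and converges linearly;*
4. *for some $\beta>0$, the ADMM converges linearly from a dense set of starting points.*

*In particular, these properties are decidable for such instances.*

*Proof.* By (1.5) and (F1), it suffices to derive the first property from the last.

*Step 1: The fixed-point map.* We use the standard Douglas–Rachford form of the ADMM [6]. Let $X(v)$ and $y(z)$ be the unique solutions $x$ and $y$ of

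$$A^T(v-\beta Ax)\in\partial f(x)+\mathcal N_{\mathcal X}(x),\qquad B^T(z-\beta By)\in\partial g(y)+\mathcal N_{\mathcal Y}(y).$$

Both maps are semialgebraic, and they are Lipschitz because $A$ and $B$ have full column rank. Put

$$\lambda(z)=z-\beta By(z),\qquad x(z)=X\big(\lambda(z)-\beta(By(z)-b)\big),$$

$$\mathcal Mz=\beta(Ax(z)+By(z)-b),\qquad T=I-\mathcal M.$$

Then $z^k=\lambda^k+\beta By^k$ satisfies $z^{k+1}=Tz^k$ for $k\ge1$. If $\Delta$ denotes the difference between the values at two points, monotonicity gives

$$\langle\Delta T,\Delta\mathcal M\rangle=\beta\langle\Delta(\lambda-\mathcal M),A\Delta x\rangle+\beta\langle\Delta\lambda,B\Delta y\rangle\ge0.$$

Thus $T$ and $\mathcal M$ are firmly nonexpansive. The only zero of $\mathcal M$ is $\lambda^*+\beta By^*$. In Step 2 we take this point as the origin.

*Step 2: An error bound for $\mathcal M$.* By (F3), the limit $\mathcal M_0(v)=\lim_{\alpha\downarrow0}\mathcal M(\alpha v)/\alpha$ exists. The convergence is uniform on the unit sphere because $\mathcal M$ is Lipschitz. Suppose that the compact set

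$$\mathcal C=\{v:\|v\|=1,\ \mathcal M_0(v)=0\}$$

is nonempty, and put $\ell(z)=\max_{v\in\mathcal C}\langle z,v\rangle$.

For $v\in\mathcal C$ and $\alpha\ge1$, monotonicity between $z$ and $\alpha\|z\|v$ gives

$$\langle\mathcal Mz,v\rangle\le\|z\|/\alpha+2\|\mathcal M(\alpha\|z\|v)\|.$$

For fixed $\alpha$, the last term is $o(\|z\|)$ uniformly in $v$. Since $\alpha$ is arbitrary,

$$\ell(Tz)\ge\ell(z)-o(\|z\|)\qquad(z\to0).\tag{6.1}$$

We claim that, for small $r$, the nonempty open set

$$\mathcal U=\{z:\|z\|<r,\ \ell(z)>\|z\|/2\}$$

is invariant under $T$. Let $z\in\mathcal U$. If $\ell(z)>3\|z\|/4$, then $Tz\in\mathcal U$ by (6.1) and $\|Tz\|\le\|z\|$. Otherwise, $z/\|z\|$ lies in a fixed compact subset of the sphere that is disjoint from $\mathcal C$. Then $\|\mathcal Mz\|\ge c\|z\|$, so $\|Tz\|\le\sqrt{1-c^2}\,\|z\|$, and (6.1) again gives $Tz\in\mathcal U$.

Every orbit in $\mathcal U$ tends to zero, so (6.1) yields $\ell(z^{k+1})\ge(1-o(1))\ell(z^k)$. Hence $\|z^k\|^{1/k}\to1$.

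Now $z^1$ depends continuously on the starting point, and it equals $Tz$ for the start $(y(z),\lambda(z))$. The starts with $z^1\in\mathcal U$ thus form a nonempty open set on which convergence is not linear. This contradicts the hypothesis. Therefore $\mathcal C$ is empty, and $\|z\|\le C\|\mathcal Mz\|$ near the origin.

*Step 3: The FEB.* Let $w$ be near $w^*$ and let $p=(p_1,p_2,p_3)\in\phi(w)$. We may assume that $p$ is small, since otherwise the required inequality is trivial. Write $p_1=A^Tq_1$ and $p_2=B^Tq_2$ with $\|q_1\|+\|q_2\|\le C\|p\|$, and set $z=\lambda+q_2+\beta By$. Then

$$y(z)=y,\qquad\lambda(z)=\lambda+q_2,\qquad x=X(\lambda+q_1+\beta Ax).$$

The arguments of $X$ that give $x$ and $x(z)$ differ by $q_1-q_2+\beta p_3$. Hence $w(z)=(x(z),y(z),\lambda(z))$ satisfies

$$\|w-w(z)\|+\|\mathcal Mz\|\le C\|p\|.$$

By Step 2 and the Lipschitz continuity of $w(\cdot)$, we also have $\|w(z)-w^*\|\le C\|\mathcal Mz\|$. Thus $\|w-w^*\|\le C\|p\|$, which is (1.3). ∎

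## 7. Conclusions and future work.

For convex semialgebraic programs with matrices of full column rank, we have identified two limits to the weakening begun in [11]. With a unique KKT point, the PEB already characterizes linear convergence from every starting point. With multiple KKT points, no verifiable condition does so. Every verifiable sufficient condition then misses problems on which the ADMM terminates for all starting points and all penalty parameters.

The objective $g$ in our construction is nonsmooth and of high degree, and both the primal and the dual solutions are nonunique. We do not know whether the question remains undecidable for semidefinite programs, or when only the multiplier is nonunique. We have also treated only the classical scheme (1.2), and not the proximal variants covered in [11].

## Appendix A. Proof of Lemma 3.1.

All estimates are on $\mathcal K\times\mathcal K$, and the constants do not depend on $\varepsilon\in[0,1]$.

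*Step 1: A lower bound on the Hessians.* Suppose that $\tau_l(U)\ge0$. Write a direction as $v=\alpha U+v^\perp$ with $v^\perp\perp U$. By (3.2), $|\alpha|\le|\langle\nabla\hat\tau_l,v\rangle|+C\|v^\perp\|$, and so

$$\|v\|^2\le C\big(\langle\nabla\hat\tau_l,v\rangle^2+\|v^\perp\|^2\big).$$

Also, $\nabla^2\hat\tau_l[v,v]\ge\|v^\perp\|^2/\|U\|\ge\|v^\perp\|^2/2$. Since $\hat\tau_l$ is bounded,

$$\nabla^2(\hat\tau_l^3/3)[v,v]\ge2\hat\tau_l\langle\nabla\hat\tau_l,v\rangle^2+\tfrac12\hat\tau_l^2\|v^\perp\|^2\ge\hat\tau_l\langle\nabla\hat\tau_l,v\rangle^2+c\,\hat\tau_l^2\|v\|^2.\tag{A.1}$$

Taking $\varepsilon=0$ and averaging gives

$$\nabla^2\Phi[v,v]\ge\operatorname{avg}\,(\tau_l)_+\langle\nabla\tau_l,v\rangle^2+cE^2\|v\|^2.\tag{A.2}$$

*Step 2: Convexity of $\Psi$.* Where $\tau_l>0$, the Hessian of $\varepsilon^3d^6/3$ has norm $10\varepsilon^3d^4\le10\varepsilon\hat\tau_l^2$. By (A.1), the Hessian of $\hat\tau_l^3-\varepsilon^3d^6$ is positive semidefinite there for small $\varepsilon$.

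Restrict $(\hat\tau_l^3-\varepsilon^3d^6)_+$ to a segment in $\mathcal K$. The restriction is continuous and nonnegative. Its zero set is an interval, possibly empty, because $\tau_l$ is convex. It is convex on each of the remaining intervals, and hence on the whole segment. Thus $\Psi$ is convex.

*Step 3: The term $\Gamma$.* For $s,s'>0$, write

$$\Gamma=t^3\tilde Q(u,\zeta/t),\qquad\tilde Q(u,\zeta)=\chi(\|\zeta\|^2)Q(u,\zeta).$$

The function $\tilde Q$ has compact support in $\zeta$, and its gradient is Lipschitz for bounded $u$. As a function of $(t,u,\zeta)$, therefore, $\Gamma$ has first derivatives of size $O(t^2)$. Almost everywhere, its second derivatives are $O(t)$, and those involving $u$ are $O(t^2)$. Moreover,

$$0\le\partial_st\le1,\qquad|\partial_s^2t|\le\frac2{s+s'}\le\frac1t,$$

and the same bounds hold for $s'$. This proves the first two assertions of the lemma and shows that $\nabla_U\Gamma$ is Lipschitz in $U$. By the chain rule, almost everywhere,

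$$|\nabla_U^2\Gamma[v,v]|\le Ct\big(\langle\nabla s,v\rangle^2+\|v_a\|^2\big)+Ct^2\|v\|^2,$$

where $v_a$ is the $a$-component of $v$.

On the support of the cutoff, $|\tau_l-s|\le3\sqrt{n+1}\,\|a\|\le t/2$. Hence $\tau_l\ge t/2$ for all $l$, and $E\ge t$. Averaging over the signs also gives

$$\operatorname{avg}\,\langle\nabla\tau_l,v\rangle^2\ge\langle\nabla s,v\rangle^2+\|v_a\|^2.$$

Comparison with (A.2) yields $|\nabla_U^2\Gamma[v,v]|\le C\nabla^2\Phi[v,v]$ almost everywhere.

*Step 4: The terms $d\psi_1$ and $d'\psi_2$.* We have $\Phi=O(E^3)$ and $\nabla\Phi=O(E^2)$, and $R$ is $C^2$. By the product and chain rules, the $U$-Hessian of each term is a bounded multiple of $\nabla^2\Phi$ plus a matrix of norm $O(E^2)$. By (A.2), it lies between $-C\nabla^2\Phi$ and $C\nabla^2\Phi$.

Steps 3 and 4 give $\nabla_U^2L_0\succeq(\frac12-C\varepsilon)\nabla^2\Phi$ almost everywhere. Since $\nabla_UL_0$ is Lipschitz in $U$, the function $L_0(\cdot,U')$ is convex for small $\varepsilon$. The same estimates in $U'$ show that $L_0(U,\cdot)$ is concave. ∎
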